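# The Error–Acceptance Trade-off in Postselected Quantum State Discrimination Follows a Gaussian Persistence Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** In postselected state discrimination, a measurement may decline to answer, and the probability that it answers is its *acceptance*. We ask how the postselected error leaves its minimum when more acceptance is demanded. For $n$ copies of two distinct finite-dimensional states with equal support and fixed priors, we find the limiting curve on the $\sqrt n$ scale of log-acceptance. It is given by the exponential decay rate of the probability that an explicit stationary Gaussian sequence stays above a level. Unless a certain commutator vanishes, this law is nondegenerate and is not a normal law. Its inverse then takes the place of the Gaussian quantile in the second-order expansion. For generic pairs of states, we also obtain the third-order term $\frac12\ln n$. This determines, up to a constant factor, the largest acceptance of a measurement whose error is at most $1+\varepsilon$ times the minimum, for each fixed $\varepsilon>0$.

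*Index Terms-* quantum state discrimination, postselection, acceptance, second-order asymptotics, persistence exponent.

## I. Introduction

A postselected test between states $\rho$ and $\sigma$ has three outcomes: declare $\rho$, declare $\sigma$, or reject. Regula, Lami and Wilde [2] found the smallest error conditioned on a declaration. Gupta and Gupta [1] described all measurements that attain it and maximized their acceptance. They left open how the error grows when more acceptance is required, and the question is raised again in [3].

With many copies, this trade-off is understood at the level of exponents [5], [6]. Exponents cannot tell an error-minimizing measurement from one whose error is a thousand times larger. Finer results are known in the regime of Stein's lemma, where the limiting curve is a normal distribution function. Table I summarizes the closest work.

| Ref. | Setting | Result |
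|---|---|---|
| [1], [3] | Exactly minimal postselected error | All optimal measurements and their maximum acceptance |
| [4] | One copy, fixed rejection rate | Optimality conditions |
| [5] | Strong converse regime | Exponent, including a critical rate |
| [6] | Many copies, with rejection | Trade-offs between error and acceptance exponents |
| [7], [8] | Stein regime | Second-order term, a Gaussian quantile |
| [9], [10] | Stein regime | Third-order term |

*Table I: Earlier work.*

*Contributions:* We consider distinct finite-dimensional states with equal support.

1. **The limiting curve -** We determine the limit of the ratio between the minimum error and the best error at a prescribed acceptance (Theorems 1 and 2). It is expressed through
$$\lambda(x)=\lim_{m\to\infty}\Pr(\xi_1\ge x,\dots,\xi_m\ge x)^{1/m},$$
where $(\xi_j)$ is a stationary Gaussian sequence computed from one copy of the states. For noncommuting qubits it is a first-order autoregressive sequence.

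2. **Acceptance up to a constant factor -** Under the three generic conditions of Theorem 4, we find all unbounded terms of the maximum log-acceptance at a fixed relative excess error.

3. **Conventional testing at the critical rate -** Theorem 1 gives the exact asymptotic power of the best two-outcome test in the window around the critical rate of [5]. When the law is nondegenerate, tests obtained by pinching with respect to $\sigma^{\otimes n}$ lose an unbounded factor there (Corollary 2).

The spectral description of persistence comes from [11], [12]. Our bosonic limit follows the idea of quantum central limit theorems [13], [14], and our spectral cutoffs resemble Li's test [8]. Appendix C uses the Birman–Schwinger principle. To our knowledge, persistence exponents have not previously appeared in quantum hypothesis testing.

*Notation:* We write $\|\cdot\|$ for the operator or vector norm, $\|\cdot\|_2$ for the Hilbert–Schmidt norm, and $\Phi$ for the standard normal distribution function. For a one-copy operator $B$, put $B^{(n)}=\sum_{j=1}^nB_j$, where $B_j$ acts on copy $j$. Constants $C,c>0$ do not depend on $n$ and may change between lines.

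*Organization:* Section II gives the model. Section III finds the limiting curve, Section IV finds the third-order term, and Section V concludes. The longer proofs are in the appendices.

## II. System Model

Let $\rho\ne\sigma$ have the same support, of dimension $d$. We restrict to it, so both states are invertible. Fix priors $p_\rho,p_\sigma>0$, and put $\rho_n=\rho^{\otimes n}$ and $\sigma_n=\sigma^{\otimes n}$. A measurement $\Lambda=\{\Lambda_\rho,\Lambda_\sigma,I-\Lambda_\rho-\Lambda_\sigma\}$ has acceptance and error probability
$$A=\mathrm{Tr}[(\Lambda_\rho+\Lambda_\sigma)(p_\rho\rho_n+p_\sigma\sigma_n)],\qquad E=p_\sigma\mathrm{Tr}(\Lambda_\rho\sigma_n)+p_\rho\mathrm{Tr}(\Lambda_\sigma\rho_n).$$
Thus $A$ is the prior average of the two acceptances in [1]. For $A>0$, the postselected error is $e(\Lambda)=E/A$.

Define
$$R=\|\sigma^{-1/2}\rho\sigma^{-1/2}\|>1,\qquad G=R^{-1}\sigma^{-1/2}\rho\sigma^{-1/2},\qquad G_n=G^{\otimes n}.$$
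A bar marks the corresponding quantity with the two hypotheses exchanged. By [2, Theorem 6], the minimum error is
$$e_{s,n}=\frac1{1+\Xi_n},\qquad \Xi_n=\max(r_n,\bar r_n),\qquad r_n=\frac{p_\rho}{p_\sigma}R^n.$$

**Definition 1 (The trade-off).** For $0<a\le1$ and $\varepsilon>0$,
$$e_n(a)=\min\{e(\Lambda):A\ge a\},\qquad A_n(\varepsilon)=\max\{A:e(\Lambda)\le(1+\varepsilon)e_{s,n}\}.$$

**Definition 2 (Efficiency of declaring $\rho$).** For $0<\gamma\le1$,
$$F_n(\gamma)=\max_{\substack{0\le\Gamma\le I\\ \mathrm{Tr}(\Gamma\sigma_n)=\gamma}}\frac{\mathrm{Tr}(\Gamma\rho_n)}{R^n\gamma}
=\max_{\substack{\omega\text{ a state}\\ \gamma\omega\le\sigma_n}}\mathrm{Tr}(\omega G_n).\tag{1}$$

The two forms are related by $\omega=\sigma_n^{1/2}\Gamma\sigma_n^{1/2}/\gamma$. The second shows that $F_n$ is nonincreasing and at most $1$.

Write the spectral decomposition of $G$ as $T+\sum_bg_bQ_b$, with $0<g_b<1$. The projector $T$ is called $\mathrm T^{\max}$ in [1]. Put $g=\max_bg_b$, $T^\perp=I-T$, and
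$$H=T(\ln\sigma)T,\qquad L=\ln\sigma-H,\qquad Z=\mathrm{Tr}(T\mathrm e^H),\qquad\tau=T\mathrm e^H/Z.$$
Then $TLT=0$. Jensen's inequality gives $Z\le\mathrm{Tr}(T\sigma)<\mathrm{Tr}(G\sigma)=1/R$, so $RZ<1$.

**Definition 3 (The persistence law).** Let $(\xi_j)$ be the centered stationary Gaussian sequence with covariances
$$c_k=\mathbb E\,\xi_j\xi_{j+k}=\mathrm{Tr}(\tau LG^{|k|}L)=\sum_bv_b\,g_b^{|k|},\qquad v_b=\mathrm{Tr}(\tau LQ_bL).$$
Define $\lambda(x)=\lim_m\Pr(\xi_1\ge x,\dots,\xi_m\ge x)^{1/m}$, with $\lambda(-\infty)=1$ and $\lambda(\infty)=0$.

We have $v_b=0$ exactly when $Q_bLT=0$. Hence $c_0=0$ exactly when $[T,\sigma]=0$, and in that case $\lambda$ drops from $1$ to $0$ at the origin. Call $x\in[-\infty,\infty]$ *admissible* unless $c_0=0$ and $x=0$.

**Lemma 1.** *Suppose $[T,\sigma]\ne0$. The limit defining $\lambda$ exists, and $\lambda$ is a log-concave, strictly decreasing bijection from $\mathbb R$ to $(0,1)$. On each compact interval, its difference quotients lie between two negative constants. Moreover,*
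$$(1-g)\,\Phi(x/\sqrt{c_0})\le1-\lambda(x)<\Phi(x/\sqrt{c_0}),\tag{2}$$
*and $1-\lambda$ is not a normal distribution function of any mean or variance.*

The proof is in Appendix A.

## III. Case: $T$ Has Arbitrary Rank

### A. The efficiency of one declaration

**Theorem 1.** *If $(\ln\gamma_n-n\ln Z)/\sqrt n\to x$ and $x$ is admissible, then $F_n(\gamma_n)\to\lambda(x)$.*

The proof is in Appendix B.

**Remark 1 (Why persistence appears).** Only vectors with boundedly many copies outside the range of $T$ contribute appreciably to (1). In the limit, these excitations are bosons. The operator $G_n$ becomes the transition operator of a Gaussian Markov chain, and the constraint $\gamma\omega\le\sigma_n$ confines $\omega$ to a half-space. The optimum is the top eigenvalue of the chain killed on leaving that half-space.

**Remark 2 (Conventional testing).** The best two-outcome test with type-2 error $\gamma$ has power $R^n\gamma F_n(\gamma)$. The critical rate in [5] is
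$$r_{\max}=-\lim_{\alpha\to\infty}\ln\mathrm{Tr}\big(\sigma^{1/(2\alpha)}G\sigma^{1/(2\alpha)}\big)^\alpha,$$
which equals $-\ln Z$ by first-order perturbation of the eigenvalue $1$. The location of the transition is therefore implicit in [5]. Theorem 1 determines its shape.

### B. The postselected error at a prescribed acceptance

Let $w=\lim r_n/\Xi_n$ and $\bar w=\lim\bar r_n/\Xi_n$. If $R>\bar R$, then $(w,\bar w)=(1,0)$.

**Theorem 2.** *Let $a_n\in(0,1]$, and suppose that*
$$x=\lim_n\frac{\ln a_n-n\ln(RZ)}{\sqrt n},\qquad\bar x=\lim_n\frac{\ln a_n-n\ln(\bar R\bar Z)}{\sqrt n}$$
*exist and are admissible for $\lambda$ and $\bar\lambda$, respectively. Then*
$$\lim_n\frac{e_{s,n}}{e_n(a_n)}=\max\{w\lambda(x),\ \bar w\bar\lambda(\bar x)\}.$$
*No assumption on $\bar x$ is needed if $\bar w=0$.*

*Proof.* Suppose $\lambda(x)>0$. Let $\Gamma$ attain (1) at $\gamma_n=2a_n/(p_\rho\lambda(x)R^n)$. By Theorem 1, $F_n(\gamma_n)\to\lambda(x)$. For large $n$, the measurement $\{\Gamma,0,I-\Gamma\}$ therefore has $A\ge a_n$, and its error satisfies $1/e(\Lambda)=1+r_nF_n(\gamma_n)$. This and the exchanged construction give the lower bound.

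For an arbitrary measurement, put $\gamma=\mathrm{Tr}(\Lambda_\rho\sigma_n)$ and $\bar\gamma=\mathrm{Tr}(\Lambda_\sigma\rho_n)$. Then $E=p_\sigma\gamma+p_\rho\bar\gamma$ and
$$A\le E+r_np_\sigma\gamma F_n(\gamma)+\bar r_np_\rho\bar\gamma\bar F_n(\bar\gamma),\tag{3}$$
where a term with $\gamma=0$ or $\bar\gamma=0$ is zero.

Suppose $A\ge a_n$, and let $\beta_n=a_n/(nR^n)$. If $\gamma\ge\beta_n$, then $F_n(\gamma)\le F_n(\beta_n)$. Otherwise the second term in (3) is at most $A/n$. Treating the third term in the same way gives
$$\frac{1-2/n}{e(\Lambda)}\le1+\max\{r_nF_n(\beta_n),\ \bar r_n\bar F_n(\bar\beta_n)\}.$$
Divide by $1+\Xi_n$ and apply Theorem 1. ∎

Taking $a_n=(RZ)^n\mathrm e^{x\sqrt n}$ and using the strict monotonicity of $\lambda$, we can invert the curve.

**Corollary 1.** *Suppose $R>\bar R$ and $[T,\sigma]\ne0$. For fixed $\varepsilon>0$, let $x_\varepsilon=\lambda^{-1}\big(1/(1+\varepsilon)\big)$. Then*
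$$\ln A_n(\varepsilon)=n\ln(RZ)+x_\varepsilon\sqrt n+o(\sqrt n).$$

The next statement, proved at the end of Appendix B, shows that the usual reduction by pinching with respect to $\sigma_n$ cannot reach this curve.

**Corollary 2.** *Suppose $[T,\sigma]\ne0$. If $0\le\Gamma_n\le I$ commutes with $\sigma_n$ and $\mathrm{Tr}(\Gamma_n\sigma_n)\ge Z^n\mathrm e^{-o(n)}$, then*
$$\frac{\mathrm{Tr}(\Gamma_n\rho_n)}{R^n\,\mathrm{Tr}(\Gamma_n\sigma_n)}\to0.$$

**Example 1.** Take equal priors and the qubit pair considered in [1],
$$\rho=\tfrac34|+\rangle\langle+|+\tfrac14|-\rangle\langle-|,\qquad\sigma=\tfrac34|0\rangle\langle0|+\tfrac14|1\rangle\langle1|.$$
The Hadamard gate exchanges the states, so barred and unbarred quantities agree. We find
$$R=\frac{4+\sqrt7}3,\qquad Z=\frac{3^{1/2-1/\sqrt7}}4,\qquad g=\frac{4-\sqrt7}{4+\sqrt7},\qquad c_k=\frac3{28}(\ln3)^2g^{|k|}.$$
By (2) and (4) below, $\frac12+\frac1\pi\arcsin g\le\lambda(0)\le\frac{1+g}2$. At acceptance $(RZ)^n$, where $RZ\approx0.633$, the best error divided by the minimum error thus converges to a number between $1.66$ and $1.77$. A centered normal law would give $2$.

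## IV. Case: $T$ Has Rank One

When the top eigenvalue of $G$ is simple, we obtain a rate of convergence.

**Theorem 3.** *Suppose $\operatorname{rank}T=1$ and $[T,\sigma]\ne0$. Uniformly for $x$ in compact sets,*
$$F_n\big(\sqrt n\,Z^n\mathrm e^{x\sqrt n}\big)=\lambda(x)+O(n^{-1/2}).$$

The proof is in Appendix C.

**Theorem 4.** *Suppose $R>\bar R$, $\operatorname{rank}T=1$ and $[T,\sigma]\ne0$. For fixed $\varepsilon>0$,*
$$\ln A_n(\varepsilon)=n\ln(RZ)+\sqrt n\,\lambda^{-1}\!\Big(\frac1{1+\varepsilon}\Big)+\frac12\ln n+O(1).$$

*Proof.* Put $\gamma_n^\pm=\sqrt nZ^n\mathrm e^{x_\varepsilon\sqrt n\pm C}$. By Theorem 3 and Lemma 1, we can choose $C$ so that, for large $n$,
$$F_n(\gamma_n^-)\ge\frac1{1+\varepsilon},\qquad F_n(\gamma_n^+)\le\frac1{1+\varepsilon}-\frac1{\sqrt n}.$$
Also $\Xi_n=r_n$ for large $n$. If $\Gamma$ attains (1) at $\gamma_n^-$, then $\{\Gamma,0,I-\Gamma\}$ meets the error constraint and has $A\ge p_\rho R^n\gamma_n^-/(1+\varepsilon)$.

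Conversely, the error constraint implies $A\ge r_nE/(1+\varepsilon)$. With the exponentially small number $\delta_n=(1+\bar r_n)/r_n$, inequality (3) gives
$$\Big(\frac1{1+\varepsilon}-\delta_n\Big)E\le p_\sigma\gamma F_n(\gamma).$$
Since $E>0$ and $E\ge p_\sigma\gamma$, we get $F_n(\gamma)\ge(1+\varepsilon)^{-1}-\delta_n$, and so $\gamma\le\gamma_n^+$. The same display gives $E=O(\gamma)$. Hence $A\le(1+r_n)E=O(R^n\gamma_n^+)$. ∎

**Remark 3.** After exchanging the states if necessary, the assumptions of Theorem 4 hold for almost every pair of invertible states. For qubits, they hold for every noncommuting pair with $R\ne\bar R$.

## V. Conclusions

As acceptance increases, the postselected error leaves its minimum along a curve given by Gaussian persistence. The curve is determined by the covariance sequence $c_k$, whereas the second-order term in Stein's lemma involves a single variance. We have proved the third-order term only for $R\neq\bar R$ and a simple top eigenvalue. Its extension to higher rank, and the existence of a constant term, remain open.

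## Appendix A: Proof of Lemma 1

Keep only the indices $b$ with $v_b>0$. Let $\mathcal F$ be the $L^2$ space of independent standard normal variables $y_b$. It is a Fock space with vacuum $\Omega=1$ and annihilation operators $\mathsf a_b=\partial/\partial y_b$, and $\mathsf a_b+\mathsf a_b^*=y_b$. Put
$$X=\sum_b\sqrt{v_b}\,y_b,\qquad M=\prod_bg_b^{\mathsf a_b^*\mathsf a_b},\qquad\mathbf 1_x=\mathbf 1\{X\ge x\}.$$
(When $c_0=0$, Appendix B uses $\mathcal F=\mathbb C$, $X=0$ and $M=1$.)

By Mehler's formula, $M$ is the transition operator of the chain that replaces each $y_b$ by $g_by_b$ plus independent normal noise of variance $1-g_b^2$. Along the stationary chain, the values of $X$ have covariances $c_k$. Hence, for $m\ge2$,
$$\Pr(\xi_1,\dots,\xi_m\ge x)=\langle\Omega,(\mathbf 1_xM\mathbf 1_x)^{m-1}\Omega\rangle.$$
The operator $\mathbf 1_xM\mathbf 1_x$ is compact and positive semidefinite, and its kernel is strictly positive on the half-space. By the Perron–Frobenius theorem [15, Theorem XIII.43], its top eigenvalue is simple and has a positive eigenfunction, which is not orthogonal to $\Omega$. Therefore the limit exists, and
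$$\lambda(x)=\|\mathbf 1_xM\mathbf 1_x\|\ge\frac{\langle\mathbf 1_x\Omega,M\mathbf 1_x\Omega\rangle}{\|\mathbf 1_x\Omega\|^2}=\Pr(\xi_2\ge x\mid\xi_1\ge x).\tag{4}$$

The operator $M$ fixes $\Omega$ and is strictly positive on $\Omega^\perp$. The right side of (4) thus exceeds $\Phi(-x/\sqrt{c_0})$. Together with $M\le gI+(1-g)|\Omega\rangle\langle\Omega|$, this proves (2).

For each $m$, the persistence probability is log-concave in $x$, because marginals of log-concave functions are log-concave [16]. So $\ln\lambda$ is concave. It is also finite, nonincreasing and negative, and it tends to $0$ at $-\infty$. Such a function is continuous, decreases strictly to $-\infty$, and has slopes between two negative constants on each compact interval.

Finally, suppose $1-\lambda$ were a normal distribution function. Letting $x\to-\infty$ in (2) would force mean $0$ and variance $c_0$, contradicting the strict inequality in (2). ∎

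## Appendix B: Proof of Theorem 1

By monotonicity of $F_n$, it suffices to treat finite $x$. Put
$$K=\ln\sigma_n=H^{(n)}+L^{(n)},\quad X_n=L^{(n)}/\sqrt n,\quad N=(T^\perp)^{(n)},\quad\Pi_k=\mathbf 1\{N\le k\}.$$
Let $P_h$ be the spectral projectors of $H^{(n)}$. There are at most $(n+1)^d$ of them. For real $f\in C_c^\infty(\mathbb R)$ and $s>0$, define
$$W_n(f,s)=\sum_hP_h\,f\big((K-h)/s\big).$$

**Lemma B.1.** *If $TBT=0$, then*
$$\|B^{(n)}\Pi_k\|\le2\|B\|\sqrt{n(k+1)}.\tag{5}$$
*For fixed $k$ and $f$,*
$$\|\Pi_k(W_n(f,\sqrt n)-f(X_n))\|\to0,\qquad\|\Pi_k(W_n(f,n)-f(0))\|\to0.\tag{6}$$

*Proof.* For any $B$ and any vector $\phi$, Cauchy–Schwarz gives
$$\|(BT^\perp)^{(n)}\phi\|\le\|B\|\sum_j\|T_j^\perp\phi\|\le\|B\|\sqrt{n\langle\phi,N\phi\rangle}.$$
Write $B=BT^\perp+T^\perp BT$. Apply this bound to the first term and to the adjoint of the second. Since a collective sum changes $N$ by at most one, (5) follows.

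Let $U(u)=\mathrm e^{-iuH^{(n)}}\mathrm e^{iuK}$. If $f(y)=\int\hat f(t)\mathrm e^{ity}dt$, then $W_n(f,s)=\int\hat f(t)U(t/s)\,dt$. We have $U'(u)=iL(u)^{(n)}U(u)$, where $L(u)=\mathrm e^{-iuH}L\mathrm e^{iuH}$ satisfies $TL(u)T=0$. By (5), the $j$th term in the Dyson series of $\Pi_kU(u)$ has norm at most
$$\frac{(2\|L\|\,|u|\sqrt n)^j}{j!}\sqrt{\frac{(k+j)!}{k!}}.\tag{7}$$
These bounds are uniformly summable when $|u|\sqrt n$ is bounded.

Take $u=t/\sqrt n$. We have $\|L(u')-L\|=O(n^{-1/2})$ for $|u'|\le|u|$. By (5), each Dyson term differs by $o(1)$ from the corresponding term of $\Pi_k\mathrm e^{itX_n}$. For $u=t/n$, all terms with $j\ge1$ tend to zero. Dominated convergence in $j$, and then in $t$, proves (6). ∎

**Lemma B.2.** *Let $\omega_n$ be states with $\gamma_n\omega_n\le\sigma_n$, put $\phi_n=\omega_n^{1/2}$, and fix $k$.*

*(a) If $\gamma_n\ge Z^n\mathrm e^{-o(n)}$, then $\chi_n=\Pi_k\phi_n$ satisfies*
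$$\big\|\big(B^{(n)}/n-\mathrm{Tr}(\tau B)\big)\chi_n\big\|_2\to0\quad\text{for every }B=TBT.\tag{8}$$

*(b) If $\gamma_n=Z^n\mathrm e^{x\sqrt n+o(\sqrt n)}$ and $f\in C_c^\infty((-\infty,x))$ is real, then $\|\Pi_kf(X_n)\phi_n\|_2\to0$.*

*Proof.* Let $D\le\Pi_k$ be a projector, and let $|f|\le1$ have support in $(-\infty,y]$. Since $\gamma_n\omega_n\le\mathrm e^K$,
$$\|DP_hf((K-h)/s)\phi_n\|_2^2\le\gamma_n^{-1}\mathrm e^{h+sy}\,\mathrm{Tr}(DP_h).$$
Summing over $h$ with Cauchy–Schwarz gives
$$\|DW_n(f,s)\phi_n\|_2^2\le(n+1)^d\,\gamma_n^{-1}\mathrm e^{sy}\,\mathrm{Tr}\big(D\mathrm e^{H^{(n)}}\big).\tag{9}$$
As $\mathrm e^H=Z\tau+T^\perp$, we have $\mathrm{Tr}(\Pi_k\mathrm e^{H^{(n)}})\le Cn^kZ^n$. Taking $D=\Pi_k$, $s=\sqrt n$ and $y<x$ in (9), and using (6), proves (b).

For (a), we may take $B$ Hermitian. It commutes with $T$, so for $\delta>0$,
$$D=\Pi_k\mathbf 1\{|B^{(n)}/n-\mathrm{Tr}(\tau B)|>\delta\}$$
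is a projector. Expand $(Z\tau+T^\perp)^{\otimes n}$ and apply Hoeffding's inequality to each term with at most $k$ factors $T^\perp$. This gives $\mathrm{Tr}(D\mathrm e^{H^{(n)}})\le Cn^kZ^n\mathrm e^{-cn}$. Now use (9) with $s=n$, $y=c/2$ and $f(0)=1$. By (6), $\|D\phi_n\|_2\to0$. Since $\delta$ is arbitrary and $B^{(n)}/n$ is bounded, (8) follows. ∎

Fix a free ultrafilter on $\mathbb N$. Let $\mathfrak H$ be the ultraproduct of the Hilbert–Schmidt spaces. Its elements are bounded sequences $\chi=(\chi_n)$ modulo null sequences, with inner product $\lim\mathrm{Tr}(\chi_n^*\chi_n')$ along the ultrafilter. Bounded operator sequences act by left multiplication. It suffices to prove the theorem along every such ultrafilter.

Let $\mathfrak D\subset\mathfrak H$ consist of the classes of sequences that satisfy (8) along the ultrafilter and have $\Pi_k\chi_n=\chi_n$ for some fixed $k$.

**Lemma B.3.** *The closure of $\mathfrak D$ can be identified with $\mathcal F\otimes\mathfrak K$, for a Hilbert space $\mathfrak K$, so that*
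$$(f(X_n))=f(X)\otimes I,\qquad(\mathrm e^{itX_n})=\mathrm e^{itX}\otimes I,\qquad(G_n)=M\otimes G_0,$$
*with $0\le G_0\le I$. The sequence $((\tau^{\otimes n})^{1/2})$ corresponds to $\Omega\otimes\Omega_\tau$, where $\Omega_\tau$ is a unit vector fixed by $G_0$.*

*Proof.* For $v_b>0$, let $\mathsf a_{b,n}=(TLQ_b)^{(n)}/\sqrt{nv_b}$. By (5), these operators and their adjoints are uniformly bounded on the range of $\Pi_k$. There, their commutators with $B^{(n)}/n$, for $B=TBT$, are $O(1/n)$. They therefore define operators $\mathsf a_b,\mathsf a_b^*$ on $\mathfrak D$.

The $\mathsf a_{b,n}$ commute with each other, and
$$[\mathsf a_{b,n},\mathsf a_{b',n}^*]=\frac{\delta_{bb'}(TLQ_bLT)^{(n)}-(Q_{b'}LTLQ_b)^{(n)}}{n\sqrt{v_bv_{b'}}}.$$
On $\mathfrak D$, the first term tends to $\delta_{bb'}$ by (8), and the second is $O(k/n)$. So the canonical commutation relations hold exactly on $\mathfrak D$.

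Let $\mathfrak D_0=\bigcap_b\ker\mathsf a_b$. For polynomials $p$ and $\chi\in\mathfrak D_0$, the commutation relations make $p(\mathsf a^*)\Omega\otimes\chi\mapsto p(\mathsf a^*)\chi$ an isometry. It is onto $\mathfrak D$. Indeed, each $\chi\in\mathfrak D$ is killed by a power of $\mathsf a_b$. If $\mathsf a_b^{j+1}\chi=0$, then $\chi-(\mathsf a_b^*)^j\mathsf a_b^j\chi/j!$ is killed by $\mathsf a_b^j$. Induction on $j$, one mode at a time, gives surjectivity. Let $\mathfrak K$ be the closure of $\mathfrak D_0$.

The operator $G_n$ commutes with $N$ and with $B^{(n)}$ for $B=TBT$. Also $G_n\mathsf a_{b,n}^*=g_b\mathsf a_{b,n}^*G_n$. So $(G_n)$ preserves $\mathfrak D$ and $\mathfrak D_0$, and it equals $M\otimes G_0$, where $G_0$ is its restriction to $\mathfrak K$.

Next,
$$X_n=\sum_b\sqrt{v_b}(\mathsf a_{b,n}+\mathsf a_{b,n}^*)+(T^\perp LT^\perp)^{(n)}/\sqrt n,$$
and the last term is $O(k/\sqrt n)$ on the range of $\Pi_k$. For $\chi\in\mathfrak D$, the power series of $\mathrm e^{itX_n}\chi_n$ converges uniformly in $n$, with the bounds (7). Its class is therefore $(\mathrm e^{itX}\otimes I)\chi$. The maps $t\mapsto\mathrm e^{itX_n}\chi_n$ are uniformly bounded and uniformly Lipschitz, so Fourier integrals pass to the limit. This gives the claim for $f(X_n)$.

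Finally, $(\tau^{\otimes n})^{1/2}$ satisfies (8) by a variance computation. It is killed by each $\mathsf a_{b,n}$ and fixed by $G_n$. ∎

**Upper bound in Theorem 1.** Let $\omega_n$ attain (1), and put $\phi=(\omega_n^{1/2})$. By Lemma B.2(a), $\Pi_k\phi\in\mathfrak D$. As $k\to\infty$, these vectors converge to some $\psi\in\mathcal F\otimes\mathfrak K$, with $\|\psi\|\le1$ and $\phi-\psi\perp\mathfrak D$. Since $\|G_n(I-\Pi_k)\|\le g^{k+1}$,
$$\lim\mathrm{Tr}(\omega_nG_n)=\langle\psi,(M\otimes G_0)\psi\rangle.\tag{10}$$
For real $f\in C_c^\infty((-\infty,x))$ and $\chi\in\mathfrak D$, Lemma B.2(b) gives
$$\langle\chi,f(X)\psi\rangle=\langle f(X)\chi,\phi\rangle=\lim\mathrm{Tr}\big(\chi_n^*f(X_n)\phi_n\big)=0.$$
Hence $\psi=(\mathbf 1_x\otimes I)\psi$, and (10) is at most $\|\mathbf 1_xM\mathbf 1_x\|=\lambda(x)$.

**Lower bound in Theorem 1.** Fix $y>x$. If $c_0=0$, only $x<0$ needs proof, and we take $y<0$. Choose a real $f\in C_c^\infty((y,\infty))$ with $|f|\le1$, and a polynomial $p$, such that $\eta=f(X)p(\mathsf a^*)\Omega\ne0$. Such vectors $\eta$ are dense in the range of $\mathbf 1_y$. Define
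$$\chi_n=p(\mathsf a_n^*)(\tau^{\otimes n})^{1/2},\qquad\phi_n=W_n(f,\sqrt n)^*\chi_n.$$
By (6) and Lemma B.3, $(\phi_n)=\eta\otimes\Omega_\tau$.

We check that the state $\omega_n=\phi_n\phi_n^*/\|\phi_n\|_2^2$ is feasible. The support of $f$ gives
$$\|\mathrm e^{-K/2}\phi_n\|\le\sum_h\mathrm e^{-(h+y\sqrt n)/2}\|P_h\chi_n\|\le(n+1)^d\mathrm e^{-y\sqrt n/2}\|\mathrm e^{-H^{(n)}/2}\chi_n\|.$$
Now $(\tau^{\otimes n})^{1/2}=Z^{-n/2}\mathrm e^{H^{(n)}/2}\Pi_0$. Conjugating $\mathsf a_{b,n}^*$ by $\mathrm e^{-H^{(n)}/2}$ replaces $Q_bLT$ by $Q_bLT\mathrm e^{H/2}$. So (5) gives $\|\mathrm e^{-H^{(n)}/2}\chi_n\|\le CZ^{-n/2}$, and
$$\phi_n\phi_n^*\le C(n+1)^{2d}Z^{-n}\mathrm e^{-y\sqrt n}\,\sigma_n.$$
Since $y>x$, we have $\gamma_n\omega_n\le\sigma_n$ along the ultrafilter. Therefore $\lim F_n(\gamma_n)\ge\langle\eta,M\eta\rangle/\|\eta\|^2$. The supremum over $\eta$ is $\lambda(y)$, and letting $y\downarrow x$ completes the proof. ∎

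**Proof of Corollary 2.** Let $\omega_n$ correspond to $\Gamma_n$ as in (1). Define $\phi$ and $\psi$ as in the upper bound. Equation (10) still holds, since it uses only Lemma B.2(a).

Here $\phi_n$ commutes with $K$, so $\|\Pi_k\phi_n\|_2=\|\Pi_kU(t/\sqrt n)\phi_n\|_2$. By the proof of Lemma B.1, we may replace $U(t/\sqrt n)$ by $\mathrm e^{itX_n}$ in the limit. By (7), $\|\Pi_k\mathrm e^{itX_n}(I-\Pi_j)\|\to0$ as $j\to\infty$, uniformly in $n$. Hence
$$\|\Pi_k\psi\|=\|\Pi_k(\mathrm e^{itX}\otimes I)\psi\|\quad\text{for all }t.$$
The range of $\Pi_k$ in $\mathcal F\otimes\mathfrak K$ is killed by any $k+1$ annihilation operators. It therefore lies in $\mathcal F_k\otimes\mathfrak K$, where $\mathcal F_k$ is the finite-dimensional space of polynomials of degree at most $k$. Since $c_0>0$, the Riemann–Lebesgue lemma gives $\mathrm e^{itX}\to0$ weakly as $t\to\infty$. So $\Pi_k\psi=0$ for all $k$, and (10) vanishes. ∎

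## Appendix C: Proof of Theorem 3

Write $T=|\zeta\rangle\langle\zeta|$, and put
$$L_0=\ln\sigma-(\ln Z)I,\qquad S=L_0^{(n)}=K-n\ln Z,\qquad v=L_0\zeta=L\zeta.$$
Then $v\perp\zeta$ and $\|v\|^2=c_0>0$. With $\ell(u)=(1+\mathrm e^{-u})^{-1}$, define
$$Y_n(y)=G_n^{1/2}\,\ell(S-y)\,G_n^{1/2}.$$
Its two largest eigenvalues $\mu_1(y)\ge\mu_2(y)$ are nonincreasing in $y$.

Using occupation numbers, identify the symmetric subspace of the $n$ copies with the part $N\le n$ of the Fock space over $\zeta^\perp$. Extend $S$ by zero on $N>n$. On this Fock space, let $\hat M$ be the second quantization of $G|_{\zeta^\perp}$, which agrees with $G_n$ on $N\le n$. Let $\hat X=\mathsf a(v)+\mathsf a^*(v)$ and
$$\hat Y(x)=\hat M^{1/2}\mathbf 1\{\hat X\ge x\}\hat M^{1/2}.$$
Splitting off the modes $Q_bv$ gives $\hat Y(x)=M^{1/2}\mathbf 1_xM^{1/2}\otimes M'$, where $M'$ has a simple eigenvalue $1$ and all others at most $g$. By Appendix A, $\lambda(x)$ is the simple top eigenvalue of $\hat Y(x)$.

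**Lemma C.1.** *The map $\hat Y$ is Lipschitz in norm. Uniformly in $x\in\mathbb R$,*
$$\|\hat M^{1/2}\ell(S-x\sqrt n)\hat M^{1/2}-\hat Y(x)\|=O(n^{-1/2}).$$

*Proof.* Fix $\theta\in(\sqrt g,1)$, and let $\Theta=T+\theta T^\perp$. We first show that there are $\kappa,u_0>0$ with
$$\|\Theta\mathrm e^{iuL_0}\Theta\|\le\mathrm e^{-\kappa u^2}\qquad(|u|\le u_0).\tag{11}$$
For a unit vector $\phi$, put $\phi'=\mathrm e^{iuL_0}\Theta\phi$. Then
$$\|\Theta\phi'\|^2=1-(1-\theta^2)\big(\|T^\perp\phi\|^2+\|T^\perp\phi'\|^2\big),$$
$$\|T^\perp\phi\|+\|T^\perp\phi'\|\ge|\langle\zeta,\phi\rangle|\,\|T^\perp\mathrm e^{iuL_0}\zeta\|.$$
The last norm is at least $\sqrt{c_0}|u|/2$ for small $u$. Either $|\langle\zeta,\phi\rangle|$ or $\|T^\perp\phi\|$ is at least $1/2$, so (11) follows.

Next we compare characteristic functions. For $z\in\zeta^\perp$, let $\mathrm{ex}(z)=\bigoplus_jz^{\otimes j}/\sqrt{j!}$. Then
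$$(\zeta+z/\sqrt n)^{\otimes n}=J_n\,\mathrm{ex}(z),\qquad J_n=\prod_{0\le j<N}(1-j/n)_+^{1/2},$$
and $0\le I-J_n\le N^2/n$. Between $\mathrm{ex}(z)$ and $\mathrm{ex}(z')$, the matrix elements of $J_n\mathrm e^{itS/\sqrt n}J_n$ and $\mathrm e^{it\hat X}$ are $\alpha^n$ and $\mathrm e^q$, where
$$\alpha=\big\langle\zeta+z/\sqrt n,\ \mathrm e^{itL_0/\sqrt n}(\zeta+z'/\sqrt n)\big\rangle,$$
$$q=\langle z,z'\rangle+it\langle z,v\rangle+it\langle v,z'\rangle-c_0t^2/2.$$
Put $P=(1+|t|+\|z\|+\|z'\|)^4$ and $\beta=-\kappa t^2+(\|z\|^2+\|z'\|^2)/(2\theta^2)$. Taylor's formula gives $|\alpha-1-q/n|\le C|t|Pn^{-3/2}$.

For $|t|\le u_0\sqrt n$, (11) gives $|\alpha|\le\mathrm e^{\beta/n}$. Letting $n\to\infty$ gives $\operatorname{Re}q\le\beta$ for all $t$. Consequently $|\mathrm e^{q/n}-1-q/n|\le CPn^{-2}\max(1,\mathrm e^{\beta/n})$. For $|t|\le u_0\sqrt n$ we have $\beta/n\ge-\kappa u_0^2$, and so
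$$|\alpha^n-\mathrm e^q|\le n|\alpha-\mathrm e^{q/n}|\,\mathrm e^{\beta(n-1)/n}\le C\big(|t|n^{-1/2}+n^{-1}\big)P\mathrm e^\beta.$$

The Hilbert–Schmidt norm of an operator equals the $L^2$ norm of these matrix elements for the normalized Gaussian weight $\mathrm e^{-\|z\|^2-\|z'\|^2}$. Also $\hat M^{1/2}\mathrm{ex}(z)=\mathrm{ex}(G^{1/2}z)$, and $\|G^{1/2}z\|^2\le g\|z\|^2$. As $g<\theta^2$, the bounds above are square integrable after this substitution. Using $\|(I-J_n)\hat M^{1/2}\|\le C/n$ to remove $J_n$, we obtain
$$\|\hat M^{1/2}(\mathrm e^{itS/\sqrt n}-\mathrm e^{it\hat X})\hat M^{1/2}\|\le\frac{C|t|\mathrm e^{-\kappa t^2/2}}{\sqrt n}+\frac Cn\qquad(|t|\le u_0\sqrt n),\tag{12}$$
and $\|\hat M^{1/2}\mathrm e^{it\hat X}\hat M^{1/2}\|\le C\mathrm e^{-\kappa t^2}$ for all $t$. The left side of (12) is also at most $C|t|$. This is because $\hat X\hat M^{1/2}$ is bounded and, by (5), $S\hat M^{1/2}/\sqrt n$ is uniformly bounded.

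Fix a unit vector $\eta$, and consider the spectral measures of $S/\sqrt n$ and $\hat X$ in the vector $\hat M^{1/2}\eta$. They have equal mass, and the second has density at most $C$. Let $\Delta(t)$ be the difference of their characteristic functions. Esseen's smoothing inequality [17, Section XVI.3] bounds the difference of their distribution functions by
$$\frac1\pi\int_{|t|\le u_0\sqrt n}\frac{|\Delta(t)|}{|t|}\,dt+\frac C{\sqrt n}.$$
Use $|\Delta(t)|\le C|t|$ for $|t|\le1/n$, and (12) elsewhere. The result is $O(n^{-1/2})$, uniformly in $\eta$ and in the threshold.

The density bound makes $\hat Y$ Lipschitz. The lemma now follows from
$$\ell(S-x\sqrt n)=\int\mathbf 1\{S/\sqrt n\ge x+u/\sqrt n\}\,\ell'(u)\,du,$$
since $\ell'$ is a probability density with finite first moment. ∎

**Lemma C.2.** *For every $x_0\in\mathbb R$, there are $\delta,C_0>0$ such that, for large $n$,*
$$|\mu_1(x\sqrt n)-\lambda(x)|\le C_0/\sqrt n\quad\text{for }|x-x_0|\le2\delta,$$
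$$\mu_2((x_0-2\delta)\sqrt n)<\mu_1((x_0+2\delta)\sqrt n).$$

*Proof.* The operator $Y_n(y)$ commutes with permutations. On the symmetric subspace, Lemma C.1 approximates it by $\hat Y(y/\sqrt n)$, since the part $N>n$ has norm at most $g^{n+1}$.

Let $\nu_n(y)$ be its norm on the orthogonal complement. An eigenvector there is moved by some transposition. Antisymmetrizing and relabeling gives an eigenvector, with the same eigenvalue, that is antisymmetric in copies 1 and 2. On that subspace $G\otimes G\le gI$, because $T$ has rank one. These two copies contribute at most $C=2\|L_0\|$ to $S$. Hence
$$\nu_n(y)\le g\,\|Y_{n-2}(y-C)\|.$$
Iterating $j$ times and applying Lemma C.1 gives $\limsup_n\nu_n(x\sqrt n)\le\max(g\lambda(x),g^j)$. This holds for every $j$, so the limit superior is at most $g\lambda(x)$.

By continuity, choose $\delta$ so that both $g\lambda(x_0-2\delta)$ and the second eigenvalue of $\hat Y(x_0-2\delta)$ are less than $\lambda(x_0+2\delta)$. Both claims follow from Lemma C.1 and monotonicity in $y$. ∎

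**Proof of Theorem 3.** By compactness, it suffices to treat $|x-x_0|\le\delta$, with $\delta$ from Lemma C.2. Put $\gamma=\sqrt nZ^n\mathrm e^{x\sqrt n}$ and $D_\mu=\sigma_n^{1/2}(G_n-\mu I)\sigma_n^{1/2}$. Lagrange duality for the Neyman–Pearson problem (1) gives
$$F_n(\gamma)=\min_{\mu\ge0}\big[\mu+\gamma^{-1}\mathrm{Tr}(D_\mu)_+\big].\tag{13}$$
For $\mu>0$,
$$D_\mu-\mu Z^n\mathrm e^yI=\sigma_n^{1/2}\big(G_n-\mu\,\ell(S-y)^{-1}\big)\sigma_n^{1/2}.$$
Also, $Y_n(y)$ has the same eigenvalues as $\ell(S-y)^{1/2}G_n\ell(S-y)^{1/2}$. Sylvester's law of inertia therefore gives
$$\#\{\text{eigenvalues of }D_\mu\text{ above }\mu Z^n\mathrm e^y\}=\#\{\text{eigenvalues of }Y_n(y)\text{ above }\mu\}.\tag{14}$$

*Upper bound.* Take $\mu=\mu_1(x\sqrt n)$. By (14) and Lemma C.2, the largest eigenvalue of $D_\mu$ is at most $Z^n\mathrm e^{x\sqrt n}$, and all others are at most $Z^n\mathrm e^{(x-\delta)\sqrt n}$. The number of positive eigenvalues equals the number of eigenvalues of $G_n$ above $\mu$. This number is polynomial in $n$, because $\mu$ is bounded away from zero. Thus (13) gives
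$$F_n(\gamma)\le\mu+2/\sqrt n\le\lambda(x)+O(n^{-1/2}).$$

*Lower bound.* Write $\mu=\lambda(x)-s$ in (13). If $s\le2C_0/\sqrt n$, the bracket is at least $\lambda(x)-2C_0/\sqrt n$.

Suppose $2C_0/\sqrt n<s\le\lambda(x)/2$. By Lemma 1, we can fix $c\in(0,\delta]$ with $\lambda(x+cs)\ge\lambda(x)-s/2$ throughout this range. Lemma C.2 then gives $\mu_1((x+cs)\sqrt n)>\mu$. By (14),
$$\gamma^{-1}\mathrm{Tr}(D_\mu)_+\ge\frac{\lambda(x)}{2\sqrt n}\,\mathrm e^{cs\sqrt n}\ge s-\frac C{\sqrt n}.$$
So the bracket is at least $\lambda(x)-C/\sqrt n$.

Finally, $\mathrm{Tr}(D_\mu)_+$ is nonincreasing in $\mu$. For $\mu<\lambda(x)/2$, the exponential bound at $s=\lambda(x)/2$ shows that the bracket exceeds $1$ for large $n$. This completes the proof. ∎
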